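# Lorenz-Dominant Trade-off between Payoff and Model Rewards for Submodular Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative machine learning with budgets, each of $n$ parties receives a model and a monetary payoff. Nguyen, Low and Jaillet determine both by scaling a common value function for each party, paying conditional Shapley values, and solving a linear program. We replace scaling by a weaker requirement: the adjusted function must inherit monotonicity, dummy parties and, when present, submodularity.

For monotone submodular value functions, we prove that the resulting set of budget-feasible model rewards has a unique Lorenz-dominant point. One allocation therefore maximizes the smallest reward, the total reward, and every other symmetric concave nondecreasing welfare function. This remains true under any feasible lower and upper bounds on the rewards, which can be computed with at most $n(n+1)$ submodular minimizations.

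For every monotone value function, we obtain a scheme that keeps the payoffs of the linear program, gives each party at least as good a model, and is stable in model rewards. For $n\ge3$, the largest factor by which it improves the total model value is exactly $n$, and exactly $n/2$ for submodular functions. Lorenz dominance can fail without submodularity.

## 1 Introduction

Parties that pool their data can be rewarded with money [2] or with models of different quality [3]. The work of Nguyen, Low and Jaillet [1] combines the two. Each party pays the others for the improvement of its model, and a party that runs out of money receives a weaker model. Their main result, Lemma 4.1, determines this trade-off through a linear program (P). It rests on *marginal contribution consistency*, under which all contributions to a party's model are reduced by the same factor.

This property can be costly. A party must direct a fixed share of its spending to each contributor, including contributors that will never spend the money. We ask how good the models can be if the proportions may change, while payments remain conditional Shapley values of feasible adjusted value functions. Since parties now compete for the same revenue, one would expect the answer to depend on how their rewards are weighed. For submodular value functions, we show that all symmetric concave nondecreasing criteria have a common optimum.

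The closest later work concerns exchange with a separate utility for each party, mostly without money. The work of [4] uses lotteries over datasets. For submodular utilities and Shapley sharing, it proves that maximizing total utility is NP-hard and gives an $O(\log n)$ approximation with approximate balance. The work of [5] proves that fair and stable fractional exchanges exist. The work of [6] computes stable, approximately fair ones efficiently under submodularity and a Lipschitz bound. The work of [7] obtains a truthful, Pareto-optimal mechanism when fairness is measured by data quantity.

When the utilities come from one submodular value function, our optimum Lorenz-dominates every balanced Shapley exchange in the submodular models of [4, 5, 6] (Remark 3.5). We allow more adjustments and fewer utility profiles than those works, so we do not solve their optimization problems.

Lorenz-dominant points are known for the flows out of one node of a network [9], for polymatroids [10], and for cores of convex games [11]. We borrow quadratic optimization and progressive filling from this literature. Its theorems do not apply directly, because our feasible rewards do not form a polymatroid: their maximal points can have different totals (App. F). The new step is to show that the binding constraints control *intervals* of parties in the order of their rewards, and that these intervals tile the initial segments of that order.

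Our contributions are as follows.

- For submodular value functions, we prove the existence, uniqueness and polynomial-time computability of Lorenz-dominant model rewards (Theorem 3.1).
- For all monotone value functions, we improve on (P) party by party at unchanged payoffs, and determine the exact size of the largest improvement (Theorems 3.2 and 3.3).
- For submodular value functions, we characterize the overall optimum by three properties. We also show that no group can improve all its members' model rewards by withholding data or budget, when value is submodular in the data points (Theorem 3.4).

## 2 Payoff Flows and Budget Constraints

Let $N=\{1,\dots,n\}$ with $n\ge2$. The model trained on the data of a coalition $C$ has value $v(C)$. As in [1], $v$ is monotone and $v(\emptyset)=0$. We assume $V\triangleq v(N)>0$.

We write $x(S)=\sum_{j\in S}x_j$, $z^+=\max(z,0)$, and $\Delta_v(B|C)=v(C\cup B)-v(C)$. A party $j$ is a *dummy* if $\Delta_v(j|C)=0$ for all $C$. The function $v$ is *submodular* if $\Delta_v(j|C)$ is nonincreasing in $C$ for every $j$. Coverage and the information gain used in [3] are examples.

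The improvement available to party $i$ is
$$v_{-i}(C)\triangleq v(C\cup i)-v(i),\qquad C\subseteq N\setminus i .$$
An *allocation* assigns to each party $i$ an adjusted value function $v(i)+w_i(C)$, where $w_i(\emptyset)=0$. The *payoff flow* from $i$ to $j$ is the conditional Shapley value of this function [1, Lemma 3.7]. Equivalently, it is the Shapley value $p_{ij}\triangleq\varphi_j(w_i)$. We put $p_{ii}=0$. The *model reward* and the *payoff* of party $i$ are
$$r_i\triangleq v(i)+w_i(N\setminus i)=v(i)+\sum_jp_{ij},\qquad p_i\triangleq\sum_jp_{ji}-\sum_jp_{ij}.$$
Payoffs sum to zero. Given budgets $b$, the *budget constraints* are $-p_i\le b_i$. Any $b_i>V$ acts as an unlimited budget.

The scheme of [1] uses the following properties.

**Feasibility & individual rationality.** $0\le w_i\le v_{-i}$.

**Marginal contribution consistency.** $w_i=\lambda_iv_{-i}$ for some $\lambda_i\ge0$.

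**Budget efficiency.** Every party has $r_i=V$ or $-p_i=b_i$.

For $b\ge0$, it takes the scaling factors from the program
$$\max_{\lambda\in[0,1]^n}\sum_i\lambda_i(V-v(i))\quad\text{s.t.}\quad\lambda_i(V-v(i))-\sum_{k\ne i}\lambda_k\varphi_i(v_{-k})\le b_i\quad\forall i. \tag{P}$$
This is an instance of the clearing problem of Eisenberg and Noe [8]. We denote its model rewards and payoffs by $r^P$ and $p^P$. They satisfy budget efficiency and *weak efficiency*, meaning that some party receives $V$ (App. A).

**Example 2.1.** Let $v$ be additive with individual values $(3,2,1)$, and let $b=0$. Then (P) gives $\lambda=(1,2/3,1/3)$ and $r^P=(6,14/3,8/3)$. The flows
$$p_{12}=2,\quad p_{13}=1,\quad p_{21}=3,\quad p_{23}=1,\quad p_{31}=0,\quad p_{32}=2$$
also give zero payoffs, and none exceeds the value of its recipient's data. They give the model rewards $(6,6,3)$.

The example also explains our wording of budget efficiency. In [1, App. G.2], a party is promised $V$ whenever it could pay its bill in the absence of all budget constraints. Party 2 has a zero bill in that situation, yet (P) gives it $14/3$. The wording above, which uses actual payments, is the one that (P) satisfies.

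## 3 Optimal Trade-off between Payoff and Model Rewards

### 3.1 Desirable Properties

We weaken marginal contribution consistency and strengthen weak efficiency as follows.

**Shape consistency.** The function $w_i$ is monotone. Every dummy of $v_{-i}$ is a dummy of $w_i$. If $v_{-i}$ is submodular, so is $w_i$.

**Stability.** Every nonempty coalition $T$ has a member $i$ with $r_i\ge v(T)$.

Stability is the core condition of [5, 6] applied to model rewards. Its case $T=N$ is weak efficiency.

An allocation is *admissible* if it satisfies feasibility & individual rationality and shape consistency. In particular, every allocation considered by (P) is admissible. A vector $r$ is *$b$-attainable* if it is the model reward vector of an admissible allocation that meets the budget constraints. We allow $b_i<0$, which guarantees party $i$ an income.

**Lorenz dominance.** Let $L_k(r)$ be the sum of the $k$ smallest entries of $r$. A point $r$ of a set is *Lorenz-dominant* if $L_k(r)\ge L_k(r')$ for all $k$ and all $r'$ in the set.

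A Lorenz-dominant point maximizes every symmetric concave nondecreasing welfare function [14]. A weaker notion is the *leximin point*, which maximizes $(L_1,\dots,L_n)$ lexicographically. Every nonempty compact convex set has a unique leximin point, but it need not have a Lorenz-dominant one.

### 3.2 Lorenz-Dominant Model Rewards

**Theorem 3.1.** *Let $v$ be monotone and submodular, let $b\in\mathbb R^n$, and let $v(i)\le\ell_i\le u_i\le V$ for all $i$. Suppose that some $b$-attainable vector satisfies $\ell\le r\le u$. Then the set of these vectors has a unique Lorenz-dominant point.*

*This point can be computed with at most $n(n+1)$ minimizations of submodular functions on $N$. For rational data and an oracle for $v$, the point and an admissible allocation attaining it can be computed exactly in time polynomial in $n$ and the bit length of the numbers.*

The proof is in App. B. The upper bounds cover the performance constraints of [1, App. I]. The lower bounds let us protect the rewards that (P) already provides.

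**Theorem 3.2.** *Let $v$ be monotone and $b\ge0$. Let $\mathcal R$ be the set of model reward vectors of admissible allocations with*
$$p=p^P\qquad\text{and}\qquad r\ge r^P .$$
*Then $\mathcal R$ has a unique leximin point $r^A$, and the following hold.*

1. *The rewards $(r^A,p^P)$ satisfy the budget constraints, budget efficiency and stability.*
2. *Symmetric parties with equal budgets receive equal rewards, and no flow goes to a dummy.*
3. *If $v$ is submodular, then $r^A$ is Lorenz-dominant in $\mathcal R$. Given $(r^P,p^P)$, it can be computed as in Theorem 3.1.*

The proof is in App. C. No party loses in moving from (P) to this scheme, however it weighs money against model quality. The next result, proved in App. D, measures the gain.

**Theorem 3.3.** *Let $v$ be monotone and $b\ge0$. Every $b$-attainable $r$ satisfies $r(N)\le n\,r^P(N)$. If $v$ is submodular, then $r(N)\le\frac n2\,r^P(N)$. For every $n\ge3$, each bound is attained by $r^A$ on an instance of its class with $b=0$.*

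### 3.3 Characterization and Incentives

Let $v$ be monotone and submodular, and let $b\ge0$. Apply Theorem 3.1 with $\ell_i=v(i)$ and $u_i=V$; these bounds are feasible because all flows may be zero. We denote the result by $r^E$. It is Lorenz-dominant among all $b$-attainable vectors, and computing it requires no Shapley value of $v$. It is characterized with one more property.

**Priority.** Let $s<V$ be an entry of $r$, and let $S=\{j:r_j\le s\}$. Then every party $i$ pays $\min(r_i,v(S\cup i))-v(i)$ in total to the members of $S$.

In words, a party buys all it can from the worst-off parties before it buys from the others.

**Theorem 3.4.** *Let $v$ be monotone and submodular, and let $b\ge0$.*

1. *An admissible allocation meeting the budget constraints has model rewards $r^E$ if and only if it satisfies budget efficiency, stability and priority.*
2. *If $b_i\ge b_j$ and $v(C\cup i)\ge v(C\cup j)$ for all $C\subseteq N\setminus\{i,j\}$, then $r^E_i\ge r^E_j$.*
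3. *Every entry of $r^E$ is nondecreasing in every budget.*
4. *Suppose $v(C)=f(\bigcup_{i\in C}D_i)$, where $f$ is monotone and submodular on data points. No nonempty coalition can strictly increase all its members' entries of $r^E$ by submitting subsets of their datasets and budgets $b_i'\in[0,b_i]$.*

The proof is in App. E. Part 1 determines all model rewards, and the payoffs of the parties with $r_i^E<V$. The other payoffs need not be unique. Part 4 concerns the value of the issued model. It does not cover payoffs or later private use of withheld data. A precedent for such a property of egalitarian rules appears in matching [15].

**Remark 3.5.** Give party $i$ the utility $v_{-i}$. A lottery of [4] over sets $S$ of contributors corresponds to $w_i(C)=\mathbb E\,v_{-i}(C\cap S)$, which is admissible.

For a fractional exchange of [5, 6], suppose that each utility is a monotone lattice-submodular extension of $v_{-i}$. Let $w_i(C)$ be the utility of the fractions received from $C$. This function is monotone, submodular and at most $v_{-i}$, and hence is admissible.

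In both cases the Shapley credits are the flows $\varphi_j(w_i)$, and exact balance means $p=0$. So, for submodular $v$ and $b=0$, the vector $r^E$ Lorenz-dominates the model rewards of all these balanced exchanges.

## 4 Conclusion

For a common submodular value function, the best total model value and the best treatment of the worst-off parties are achieved by the same stable allocation. The same is true among allocations that keep the payoffs of [1] and make no party's model worse.

The price is that individual flows need no longer be proportional to the conditional Shapley values of the original function. They are conditional Shapley values of the adjusted functions. Without submodularity, the party-wise guarantee and stability remain, but Lorenz dominance can fail (App. F), and we do not claim an efficient algorithm.

## References

[1] Q. P. Nguyen, B. K. H. Low, and P. Jaillet. Trade-off between payoff and model rewards in Shapley-fair collaborative machine learning. In *Proc. NeurIPS*, 2022.

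[2] O. Ohrimenko, S. Tople, and S. Tschiatschek. Collaborative machine learning markets with data-replication-robust payments. arXiv:1911.09052, 2019.

[3] R. H. L. Sim, Y. Zhang, M. C. Chan, and B. K. H. Low. Collaborative machine learning with incentive-aware model rewards. In *Proc. ICML*, 2020.

[4] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala, and G. S. Sankar. Data exchange markets via utility balancing. arXiv:2401.13053, 2024.

[5] H. Akrami, B. Ray Chaudhury, J. Garg, and A. Murhekar. On the theoretical foundations of data exchange economies. arXiv:2412.01968, 2024.

[6] H. Akrami and B. Ray Chaudhury. The complexity of fair and stable data exchange. arXiv:2611.27438, 2026.

[7] R. Hakim, C. Papadimitriou, and M. Yannakakis. Fair data-exchange mechanisms. arXiv:2602.11417, 2026.

[8] L. Eisenberg and T. H. Noe. Systemic risk in financial systems. *Management Science*, 47(2), 2001.

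[9] A. F. Veinott. Least $d$-majorized network flows with inventory and statistical applications. *Management Science*, 17(9), 1971.

[10] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2), 1980.

[11] B. Dutta and D. Ray. A concept of egalitarianism under participation constraints. *Econometrica*, 57(3), 1989.

[12] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

[15] A. Bogomolnaia and H. Moulin. Random matching under dichotomous preferences. *Econometrica*, 72(1), 2004.

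[16] T. Radzik. Newton's method for fractional combinatorial optimization. In *Proc. FOCS*, 1992.

## A Brief Review of the Tools

**The Shapley value.** The number $\varphi_j(w)$ is the average, over all orders of the parties, of the marginal contribution of $j$ to its predecessors. It is linear in $w$, vanishes on dummies, and is nonnegative for monotone $w$. The Shapley values sum to the value of the full coalition.

**Polymatroids [12].** Let $f$ be monotone and submodular with $f(\emptyset)=0$. Then $\min(f,c)$ has the same properties for $c\ge0$. The polymatroid of $f$ is $\{x\ge0:x(S)\le f(S)\ \forall S\}$. A set $S$ is *tight* for $x$ if $x(S)=f(S)$, and $x$ is a *base* if $N$ is tight. The tight sets of a point are closed under union. For every chain of sets, the greedy algorithm gives a base for which the whole chain is tight.

**Algorithms [13].** A rational submodular function given by an oracle can be minimized in polynomial time. A point of a nonempty rational polytope can be found in polynomial time from a separation oracle and a bound on the bit length of its inequalities.

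**The leximin point.** On a nonempty compact convex set it exists by successive maximization. Two leximin points are permutations of each other. Each $L_k$ is concave, so their midpoint is also a leximin point and has the same Euclidean norm. Hence they coincide. A Lorenz-dominant point is a leximin point, so it too is unique.

**The program (P).** Since $\varphi_i(v_{-k})\ge0$, the compact feasible set is closed under coordinatewise maxima. It therefore has a greatest point $\lambda^*$, which is optimal. Another optimum can differ only at parties with $v(i)=V$, whose outgoing flows vanish. Thus $r^P$ and $p^P$ are well defined.

If $r_i^P<V$ and the budget of $i$ is slack, then $\lambda_i^*$ can be increased. This proves budget efficiency. If $r_i^P<V$ for every $i$, take a stationary distribution $\pi$ of the stochastic matrix with off-diagonal entries $\varphi_j(v_{-i})/(V-v(i))$. Adding $\epsilon\pi_i/(V-v(i))$ to each $\lambda_i^*$ changes no payoff and is feasible for small $\epsilon>0$. This contradiction proves weak efficiency.

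## B Proof of Theorem 3.1

Throughout this section, $v$ is monotone and submodular. App. B.1 describes the admissible flows and derives one inequality for each coalition. App. B.2 finds attainable rewards for which a chain of these inequalities is tight. App. B.3 shows that such a chain implies Lorenz dominance. App. B.4 gives the algorithm.

### B.1 Payoff Flows from Feasibility & Individual Rationality and Shape Consistency

Write $x^i=(p_{ij})_{j\in N}$ for the flows out of party $i$. The first lemma needs submodularity only of $v_{-i}$.

**Lemma B.1.** *If $v_{-i}$ is submodular, the flow vectors of admissible functions $w_i$ form the polymatroid*
$$X_i\triangleq\{x\in\mathbb R_+^N:\ x(S)\le v(S\cup i)-v(i)\ \ \forall S\subseteq N\}.$$

*Proof.* Let $w_i$ be admissible and $S\subseteq N\setminus i$. In any order, the marginal contribution of $j\in S$ is at most its marginal contribution to its predecessors within $S$. Summing over $S$ and averaging over orders gives $x^i(S)\le w_i(S)\le v_{-i}(S)$. Also $x^i\ge0$ and $x^i_i=0$, so $x^i\in X_i$.

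Conversely, let $x\in X_i$. Then $x_i=0$, and $x_j=0$ for every dummy $j$ of $v_{-i}$. The additive function $w_i(C)=x(C)$ is admissible and has Shapley value $x$. ∎

Define
$$h(S)\triangleq b(S)+\sum_{i\notin S}\big(\min(u_i,v(S\cup i))-v(i)\big).$$

**Lemma B.2.** *Every $b$-attainable $r\le u$ satisfies*
$$\sum_{j\in S}(r_j-v(S))^+\le h(S)\qquad\forall S\subseteq N. \tag{1}$$

*Proof.* By Lemma B.1 and $x^i(N)=r_i-v(i)$, every party $i$ has
$$x^i(S)\le\min(r_i,v(S\cup i))-v(i). \tag{2}$$
For $j\in S$, this is equivalent to $x^j(N\setminus S)\ge(r_j-v(S))^+$. When the budget constraints are summed over $S$, the internal flows cancel. Hence
$$\sum_{j\in S}(r_j-v(S))^+\le\sum_{j\in S}x^j(N\setminus S)\le b(S)+\sum_{i\notin S}x^i(S)\le h(S). \tag{3}$$
∎

Let $K$ be the set of vectors in $[\ell,u]$ that satisfy (1). It contains all $b$-attainable vectors in $[\ell,u]$, and may contain others.

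We call $t\in(-\infty,V]^N$ a *level vector* for $r$ if the following hold.

- **(L1)** For each $i$, the reward $r_i$ is the point of $[\ell_i,u_i]$ nearest to $t_i$.
- **(L2)** For each entry $s<V$ of $t$, the set $S=\{j:t_j\le s\}$ has $v(S)\le s$ and satisfies (1) with equality.

### B.2 The Existence of a Level Vector

**Lemma B.3.** *Some $b$-attainable $r\in[\ell,u]$ has a level vector.*

*Proof.* The function $Q(z)=-(V+1-z)^2$ is strictly concave and strictly increasing on $(-\infty,V]$. Maximize $\sum_iQ(r_i)$ over flows $x^i\in X_i$, subject to the budget constraints and to $r_i=v(i)+x^i(N)\in[\ell_i,u_i]$. The feasible set is a nonempty polytope. Fix an optimum.

All constraints are linear, so there are Lagrange multipliers $y\ge0$ for the budget constraints. The budget of $j$ is tight if $y_j>0$. Moreover, each $x^i$ maximizes
$$Q(v(i)+x(N))+\sum_j(y_j-y_i)x_j \tag{4}$$
over $x\in X_i$ with $v(i)+x(N)\in[\ell_i,u_i]$.

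First, we maximize (4) for a fixed reward $z=v(i)+x(N)$. Let $Y_\theta=\{j:y_j>\theta\}$ for $\theta\ge0$. Then
$$\sum_j(y_j-y_i)x_j=\int_{y_i}^\infty x(Y_\theta)\,d\theta-\int_0^{y_i}x(N\setminus Y_\theta)\,d\theta .$$
The eligible $x$ are the bases of $S\mapsto\min(z,v(S\cup i))-v(i)$. One such base is tight on the whole chain $(Y_\theta)$. Each set of the chain occurs on an interval of positive length, so every maximizer is tight on the chain. In particular,
$$x^i\text{ satisfies (2) with equality for every }S=Y_\theta . \tag{5}$$
The maximum of (4) at reward $z$ is therefore $G_i(z)+J_i(z)$, where
$$G_i(z)=Q(z)-\int_0^{y_i}(z-v(Y_\theta))^+\,d\theta,\qquad J_i(z)=\int_{y_i}^{\max_jy_j}\big(\min(z,v(Y_\theta\cup i))-v(i)\big)\,d\theta .$$

Second, we maximize over $z$. Let $t_i$ be the unique maximizer of the strictly concave function $G_i$ on $(-\infty,V]$, and let $T_i=\{j:y_j\ge y_i\}$. For $\theta<y_i$ we have $T_i\subseteq Y_\theta$. Thus $G_i=Q$ on $(-\infty,v(T_i)]$, and
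$$t_i\ge v(T_i). \tag{6}$$
For $\theta\ge y_i$ we have $Y_\theta\cup i\subseteq T_i$. Thus the nondecreasing function $J_i$ is constant for $z\ge v(T_i)$. It follows that $G_i+J_i$ strictly increases up to $t_i$ and strictly decreases afterwards. Since $r_i$ maximizes it on $[\ell_i,u_i]$, (L1) holds.

Third, we compare parties. If $y_j\ge y_i$, then $G_j-G_i$ is nonincreasing, so $t_j\le t_i$. If $y_i=0$, then $t_i=V$.

Let $s<V$ be an entry of $t$, and let $S=\{j:t_j\le s\}$. Choose $k\in S$ with the smallest multiplier. The comparisons above give $y_k>0$ and $S=T_k$. By (6), $v(S)\le t_k\le s$.

We have $S=Y_\theta$ for $\theta$ slightly below $y_k$, so (5) makes the first inequality in (3) an equality. The second is an equality because all multipliers in $S$ are positive. For $i\notin S$, we have $S\cup i\subseteq T_i$, so $t_i\ge v(S\cup i)$ by (6). By (L1), $\min(u_i,t_i)\le r_i\le u_i$. Hence
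$$\min(r_i,v(S\cup i))=\min(u_i,v(S\cup i)).$$
With (5), this makes the third inequality in (3) an equality. Thus (L2) holds. ∎

### B.3 Lorenz Dominance and Uniqueness

**Lemma B.4.** *Suppose $r$ has a level vector. For every $r'\in K$ and every concave nondecreasing $U:\mathbb R\to\mathbb R$,*
$$\sum_iU(r_i')\le\sum_iU(r_i).$$

*Proof.* Let $t$ be the level vector and $d=r'-r$. By (L1), $d_j>0$ implies $r_j\ge t_j$, and $d_j<0$ implies $r_j\le t_j$. Hence, for any concave function $F$ with supergradient $\gamma$ at $t_j$,
$$F(r'_j)-F(r_j)\le\gamma d_j . \tag{7}$$

Let $s_1<\dots<s_m$ be the distinct entries of $t$. Put $S_k=\{j:t_j\le s_k\}$ and $S_0=\emptyset$. We prove by induction that
$$d(S_k)\le0\qquad\text{for all }k. \tag{8}$$

Suppose $s_k<V$, and let $A_k=\{j:v(S_k)\le t_j\le s_k\}$. Apply (7) to $F(z)=-(z-v(S_k))^+$, with $\gamma=-1$ on $A_k$ and $\gamma=0$ on $S_k\setminus A_k$. This gives
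$$d(A_k)\le\sum_{j\in S_k}(r'_j-v(S_k))^+-\sum_{j\in S_k}(r_j-v(S_k))^+\le0 .$$
The last step holds because $r'$ satisfies (1) at $S_k$, and $r$ satisfies it with equality. Since $v(S_k)\le s_k$, the set $S_k\setminus A_k$ equals $S_{k'}$ for some $k'<k$. Hence $d(S_k)=d(A_k)+d(S_{k'})\le0$.

If $s_k=V$, each $j\in S_k\setminus S_{k-1}$ has $r_j=u_j$, so $d_j\le0$. This completes the induction.

Finally, let $\gamma_1\ge\dots\ge\gamma_m\ge0$ be supergradients of $U$ at $s_1,\dots,s_m$, and put $\gamma_{m+1}=0$. By (7) and (8),
$$\sum_i\big(U(r'_i)-U(r_i)\big)\le\sum_k\gamma_k\,d(S_k\setminus S_{k-1})=\sum_k(\gamma_k-\gamma_{k+1})\,d(S_k)\le0 .$$
∎

For every vector $r$,
$$L_k(r)=\max_{s\in\mathbb R}\Big(\sum_i\min(r_i,s)-(n-k)s\Big).$$
Applying Lemma B.4 with $U=\min(\cdot,s)$ shows that the vector $r$ of Lemma B.3 is Lorenz-dominant in $K$. It is therefore Lorenz-dominant among the $b$-attainable vectors in $[\ell,u]$. These form a polytope, so $r$ is unique by App. A.

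### B.4 The Computation of the Rewards

For $z\in[\ell,u]$, let
$$\tau_z(S)\triangleq h(S)-\sum_{j\in S}(z_j-v(S))^+$$
be the slack in (1). Note that $\tau_z(\emptyset)=0$.

**Lemma B.5.** *The function $\tau_z$ is submodular.*

*Proof.* Apart from the additive term $b(S)$, it is a sum of one term for each party $i$. This term is $\min(u_i,v(S\cup i))-v(i)$ if $i\notin S$, and $\min(z_i,v(S))-z_i$ if $i\in S$. It is submodular on the sets that avoid $i$ and on the sets that contain $i$.

It remains to compare the marginal of a party $k\ne i$ at $S$ and at $S\cup i$, where $i,k\notin S$. Both have the form
$$\min(c,v(S\cup\{i,k\}))-\min(c,v(S\cup i)),$$
with $c=u_i$ at $S$ and $c=z_i\le u_i$ at $S\cup i$. This expression is nondecreasing in $c$. ∎

We now compute the Lorenz-dominant point $r$ in $n$ rounds. Let $M$ be the set of parties whose rewards are known; initially $M=\emptyset$. Define $z_j(s)=r_j$ for $j\in M$, and $z_j(s)=\max(\ell_j,s)$ otherwise. Let $\bar s=\min_{j\notin M}u_j$.

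A round finds the largest $s^*\le\bar s$ with $z(s^*)\in K$. It exists because $z(s)\le r$, and hence $z(s)\in K$, for $s\le\min_j\ell_j$. Lemma B.4 with $r'=z(s^*)$ and $U=\min(\cdot,s^*)$ gives $r_j\ge s^*$ for all $j\notin M$. Thus $r\ge z(s^*)$.

If $s^*=\bar s$, a party $j\notin M$ with $u_j=\bar s$ has $r_j=s^*$. Otherwise, the inequality (1) of some set $S$ is tight at $z(s^*)$ and violated for larger $s$. This set contains a party $j\notin M$ with $\max(\ell_j,v(S))\le s^*$. Since $r\ge z(s^*)$ also satisfies (1) at $S$, we again get $r_j=s^*$. In either case, we add $j$ to $M$.

We find $s^*$ and $S$ by the discrete Newton method [16]. Each function $s\mapsto\tau_{z(s)}(S)$ is concave and piecewise linear, with slopes in $\{0,-1,\dots,-n\}$. Start at $s=\bar s$ and minimize $\tau_{z(s)}$ over sets. Stop if the minimum is nonnegative. Otherwise, take a minimizer $S$ and the tangent line given by its left derivative, move $s$ to the zero of this line, and repeat.

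The tangent has nonzero slope, since the slack is nonnegative for small $s$. It lies above the slack of $S$, so $S$ is violated at every point to the right of the new $s$. Hence the method can only stop at $s^*$. If it has moved at all, the last set used for a move is the required $S$.

Consider two successive tangents. At the new point, the second is negative and the first is zero. At the old point, the second is at least the minimum slack, which is the value of the first. So the second has a strictly larger slope. There are therefore at most $n$ moves and $n+1$ minimizations in a round.

Each Newton point lies in $[0,V]$. It is an integer combination of input values and known rewards, divided by an integer at most $n$. Over $n$ rounds, these divisions contribute a factor of at most $n^n$ to the denominators, so bit lengths stay polynomial.

Finally, the flows attaining $r$ form a nonempty polytope defined by $x^i\in X_i$, $x^i(N)=r_i-v(i)$, and the budget constraints. Submodular minimization provides a separation oracle for it. We can thus find such flows in polynomial time and take $w_i(C)=x^i(C)$. This proves Theorem 3.1. ∎

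## C Proof of Theorem 3.2

Here $v$ is only assumed to be monotone. The next lemma adds a circulation inside a coalition. Stationary distributions are used to balance exchanges in [4, Example 4], and cycle augmentation is used in [6].

**Lemma C.1.** *Suppose an admissible allocation is not stable. Then another admissible allocation has the same payoffs, no smaller model reward, and some larger model reward.*

*Proof.* Let $T$ be a minimal nonempty coalition with $\max_{i\in T}r_i<v(T)$. Since $r_i\ge v(i)$, we have $|T|\ge2$. By minimality, $v(T\setminus j)<v(T)$ for all $j\in T$. Hence, for $i\in T$, no member of $T\setminus i$ is a dummy of $v_{-i}$.

For each $i\in T$, we find a probability vector $q^i$ on $T\setminus i$ such that $x^i+\epsilon q^i$ is an admissible flow vector for all small $\epsilon\ge0$.

*Case 1: $v_{-i}$ is submodular.* Suppose every member of $T\setminus i$ lies in a tight set of $x^i\in X_i$. The union $S$ of these sets is tight, so
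$$r_i\ge v(i)+x^i(S)=v(S\cup i)\ge v(T),$$
a contradiction. Thus some $j\in T\setminus i$ lies in no tight set. By Lemma B.1, we can take $q^i$ to be the unit vector of $j$.

*Case 2: $v_{-i}$ is not submodular.* Add $\epsilon$ to $w_i(C)$ for all $C\supseteq T\setminus i$. This preserves monotonicity and the dummies of $v_{-i}$. It preserves feasibility for small $\epsilon$, because on these sets
$$w_i(C)\le r_i-v(i)<v(T)-v(i)\le v_{-i}(C).$$
The flows increase by $\epsilon q^i$, where $q^i$ is uniform on $T\setminus i$.

Let $\pi$ be a stationary distribution of the stochastic matrix $(q^i_j)_{i,j\in T}$. Add $\epsilon\pi_iq^i$ to the flows of each $i\in T$. The spending, the revenue and the model reward of $i$ all increase by $\epsilon\pi_i$. ∎

The admissible allocations form a polytope, and $r$ and $p$ are affine functions on it. Thus $\mathcal R$ is a polytope containing $r^P$, and it has a unique leximin point $r^A$. By Lemma C.1, $r^A$ is stable. The payoffs $p^P$ meet the budgets. If $r_i^A<V$, then $r_i^P<V$, so $-p_i^P=b_i$. This proves part 1.

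Exchanging two symmetric parties with equal budgets fixes $\lambda^*$ and maps $\mathcal R$ to itself. By uniqueness, it fixes $r^A$. A dummy of $v$ is a dummy of $v_{-i}$ for every other party $i$, so it receives no flow. This proves part 2.

For part 3, apply Theorem 3.1 with budgets $-p^P$, lower bounds $r^P$, and upper bounds $V$. The budget constraints become $p\ge p^P$. Both vectors sum to zero, so this is equivalent to $p=p^P$. The set in Theorem 3.1 is therefore $\mathcal R$. ∎

## D Proof of Theorem 3.3

**Upper bounds.** By weak efficiency, we may assume $r_1^P=V$. Then $r(N)\le nV\le n\,r^P(N)$.

Now let $v$ be submodular. If a second party receives $V$ under (P), then $r^P(N)\ge2V$ and the bound follows. Otherwise, all budgets in $S=N\setminus1$ are tight under (P). With all $u_i=V$, we have $h(S)=b(S)+V-v(1)\ge0$. Party 1 pays $V-v(1)$ to $S$, so
$$r^P(S)\ge\sum_{j\in S}v(j)+h(S)\ge v(S)+h(S).$$
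By (1), $r(S)\le(n-1)v(S)+h(S)$. Since $v(S)\le V$ and $n\ge2$,
$$r(N)\le V+(n-1)v(S)+h(S)\le\tfrac n2\big(V+v(S)+h(S)\big)\le\tfrac n2\,r^P(N).$$

**Tightness.** Let $n\ge3$ and $b=0$, so that all payoffs are zero. Put $v(C)=1$ whenever $1\in C$. For $C\subseteq N\setminus1$, use either
$$v(C)=\mathbf 1[C=N\setminus1]\qquad\text{or}\qquad v(C)=\frac{|C|}{n-1}.$$
Both functions are monotone. The second is a coverage function, hence submodular.

Party 1 has no outgoing flow, so it has no incoming flow. For $i\ne1$ we have $\varphi_1(v_{-i})>0$, so (P) forces $\lambda_i=0$. Thus $r^P(N)=1$ in the first instance and $r^P(N)=2$ in the second.

On the other hand, the functions $w_i(C)=v_{-i}(C\setminus1)$ are admissible for $i\ne1$. They give equal flows between all pairs in $N\setminus1$, zero payoffs, and a model of value 1 to every party. Hence $r^A(N)=n$ in both instances. ∎

## E Proof of Theorem 3.4

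Here $\ell_i=v(i)$ and $u_i=V$. By (L2), every level vector has $v(i)\le t_i\le V$, so $t=r$ by (L1). Consequently $r=r^E$ satisfies, for every $s\in[0,V)$,
$$\tau_r(S)=0\quad\text{and}\quad v(S)\le s,\qquad\text{where }S=\{j:r_j\le s\}. \tag{9}$$

### E.1 Characterization and Order of the Rewards

Suppose an admissible allocation meets the budgets and has rewards $r^E$. By (9), all inequalities in (3) are equalities for these sets $S$. This forces every budget in $S$ to be tight and (2) to be an equality for every party. So budget efficiency and priority hold. Stability follows from Lemma C.1.

Conversely, suppose the three properties hold. Let $s<V$ be an entry of $r$, and let $S=\{j:r_j\le s\}$. Stability of $S$ gives $v(S)\le s$. For $i\notin S$, party $i$ has the largest reward in $S\cup i$, so stability gives $r_i\ge v(S\cup i)$. Priority and budget efficiency now make every inequality in (3) an equality. Thus $r$ is its own level vector, and $r=r^E$ by App. B.3. This proves part 1.

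For part 2, let $r=r^E$ and suppose $r_i<r_j$. Put $S=\{k:r_k\le r_i\}$ and $S'=(S\setminus i)\cup j$. Since $v(S')\le v(S)\le r_i<r_j$, the left side of (1) is strictly larger at $S'$ than at $S$.

Also $h(S')\le h(S)$. Indeed, $b(S')\le b(S)$, and each common outsider $k$ has $v(S'\cup k)\le v(S\cup k)$. The remaining terms satisfy $v(S\cup j)-v(i)\le v(S\cup j)-v(j)$. As (1) is an equality at $S$, it fails at $S'$, a contradiction. ∎

### E.2 Changes in Budgets and Data

**Lemma E.1.** *Let $r$ and $r'$ be the vectors $r^E$ of two monotone submodular instances $(v,b)$ and $(v',b')$ with nonnegative budgets and $v'\le v$. Let $T\subseteq N$, and suppose that*

- *$r'_i\ge r_i$ for all $i\in T$;*
- *$b'_j\ge b_j$ and $\Delta_{v'}(j|C)\ge\Delta_v(j|C)$ for all $j\notin T$ and all $C$.*

*Then $r'_j\ge\min(r_j,v'(N))$ for every $j$.*

*Proof.* Suppose not. Let $s$ be the smallest value of $r'_j$ among parties with $r'_j<r_j$. Then $s<v'(N)\le V$. Define
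$$B=\{j:r'_j=s<r_j\},\qquad A=\{j:r'_j\le s\}\setminus B,\qquad S=\{j:r_j\le s\}.$$
The set $B$ is nonempty and disjoint from $T$ and $S$. By the choice of $s$, we have $r'_j\ge r_j$ on $A$, so $A\subseteq S$.

Let $\tau$ and $\tau'$ be the slack functions of $r$ and $r'$ in their instances. Both are nonnegative. By (9), $\tau(S)=0$, $\tau'(A\cup B)=0$, and $v'(A\cup B)\le s$. By Lemma B.5,
$$\tau(A\cup B)-\tau(A)\ \ge\ \tau(S\cup B)-\tau(S)\ \ge\ 0\ \ge\ \tau'(A\cup B)-\tau'(A). \tag{10}$$
Expanding the first difference gives
$$b(B)+\sum_{i\notin A\cup B}\Delta_v(B|A\cup i)+\sum_{j\in A}\min\big((r_j-v(A))^+,\Delta_v(B|A)\big)+\sum_{j\in B}\big[v(j)-v(A\cup j)-(r_j-v(A\cup B))^+\big].$$

We compare this with the same expression for the primed instance. Since $B\cap T=\emptyset$, the marginal contribution of any subset of $B$ is at least as large under $v'$ as under $v$, and $v'(j)=v(j)$ on $B$. Together with $v'(A)\le v(A)$ and $r'\ge r$ on $A$, this shows that the first three terms do not decrease.

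For $j\in B$, the unprimed bracket is at most $v(j)-r_j+\Delta_v(B\setminus j|A\cup j)$. The primed bracket equals $v(j)-s+\Delta_{v'}(B\setminus j|A\cup j)$, which is strictly larger. So the primed difference is strictly larger, contradicting (10). ∎

Part 3 is the case $v'=v$ and $T=\emptyset$.

For part 4, let a nonempty coalition $T$ submit subsets of its datasets and budgets $b_i'\le b_i$. The resulting function $v'$ is monotone, submodular and at most $v$. Since $f$ is monotone and submodular, the marginal contributions of parties outside $T$ do not decrease.

Suppose $r'_i>r_i$ for all $i\in T$. Put $s=\max_{i\in T}r_i<v'(N)$ and $S=\{j:r_j\le s\}\supseteq T$. Lemma E.1 gives $r'_j\ge r_j$ on $S$. Some $k\in T$ has $r'_k>r_k=s\ge v(S)$. Therefore
$$\sum_{j\in S}(r'_j-v'(S))^+>\sum_{j\in S}(r_j-v(S))^+=h(S)\ge h'(S).$$
The last inequality uses $b'\le b$, $v'\le v$, and $v'(i)=v(i)$ for $i\notin S$. This contradicts (1) for the primed instance. ∎

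## F Two Examples

### F.1 The Attainable Rewards Are Not a Polymatroid

Let $v(C)=\max_{i\in C}a_i$ with $a=(0,1,1,2,9)$, and let $b=(1,0,3,0,0)$. This function is submodular. By Lemma B.1, both rows below are $b$-attainable.

| Nonzero flows | Model rewards | Total |
|---|---|---|
| $p_{12}=p_{24}=p_{34}=1,\ p_{35}=p_{45}=2$ | $(1,2,4,4,9)$ | 20 |
| $p_{13}=p_{34}=p_{45}=1,\ p_{35}=3$ | $(1,1,5,3,9)$ | 19 |

The second vector is maximal. Nobody can pay party 1, and only party 1 can pay parties 2 and 3. So $r_3\ge5$ requires the whole budget of party 1 to go to party 3. Party 2 then has nothing to spend, and party 4 can receive only the single unit that party 3 may pay it. Maximal attainable vectors thus have different totals, which is impossible in a translated polymatroid.

### F.2 Lorenz Dominance Can Fail without Submodularity

Let $n=3$, $b=0$, and
$$v(1)=v(2)=v(\{1,2\})=0,\quad v(3)=24,\quad v(\{2,3\})=44,\quad v(\{1,3\})=v(N)=48 .$$
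The functions $v_{-1}$ and $v_{-3}$ are submodular, and $v_{-2}$ is not. Solving (P) gives $r^P=(173/12,10,48)$.

Party 2 is a dummy of $v_{-1}$, so party 1 pays all of $r_1$ to party 3. Since $w_2(\{1\})=0$, party 2 pays at least $r_2/2$ to party 3. Party 3 spends at most 24, and all payoffs are zero. Hence every attainable vector satisfies
$$r_1+r_2/2\le24 .$$

For $z\in\{16,18\}$, let party 3 pay $z$ to party 2 and $24-z$ to party 1. Let $w_2(C)=z\cdot\mathbf 1[C=\{1,3\}]$, and let party 1 pay $24-z/2$ to party 3. These admissible allocations have zero payoffs. Their rewards are $(16,16,48)$ and $(15,18,48)$, both at least $r^P$.

An attainable vector that Lorenz-dominates the first has $r_1,r_2\ge16$. The displayed inequality then gives $r_1=r_2=16$, so its total is at most 80. The second vector has total 81. Thus no Lorenz-dominant point exists, either among all attainable vectors or in $\mathcal R$.
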